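# Full Induction by Self-Reflection in Multi-Sorted Logic

Claude

*Autonomous unpublished manuscript*

Reflection turns the induction scheme of a first-order theory into a finite input for a theorem prover, at the price of new sorts and a truth predicate. Neither the truth predicate nor the induction axiom obtained in this way covers the formulas that contain the new symbols. The theorems of Tarski, Ryll-Nardzewski and Montague suggest that this restriction is unavoidable.

In this paper we show that in multi-sorted logic it can be removed. Given a theory with a finite signature, finitely many axioms and induction over finitely many datatypes, we construct a finitely axiomatised conservative extension by four new datatypes. This extension proves structural induction, over the old and the new datatypes, for all formulas of its own language. It is classical, and it proves $\phi\leftrightarrow\mathsf T(\ulcorner\phi\urcorner)$ for every formula $\phi$ of that language, including those that contain $\mathsf T$. Here $\ulcorner\phi\urcorner$ is a term that is computable from $\phi$ and has the same free variables. The result applies in particular to Peano Arithmetic. The terms $\ulcorner\phi\urcorner$ have non-elementary size, and we show that over our signature no computable encoding avoids this.

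## 1 Introduction

First-order theorem provers take finitely many axioms as input, while induction consists of infinitely many. Most work on this mismatch builds induction into the calculus, see e.g. [2, 14]. Schoisswohl and Kovács [16] extend the input instead. They add sorts for variables, terms, formulas and environments, axiomatise satisfaction for the original language, and state induction as one axiom about all formulas. Their construction is in the tradition of Kleene [10] and of Craig and Vaught [1], but it keeps the syntax in sorts of its own.

The result is again a first-order theory, with new formulas and new inductively generated sorts. It therefore has an induction scheme of its own, and reflecting that scheme requires yet another layer of symbols. We ask whether this process can be closed off. *Is there a finite conservative extension that provides truth and induction for its own language?*

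Two classical arguments point to a negative answer. First, the satisfaction axioms of [16] are inconsistent when applied to their own signature, because the formula "$x$ does not satisfy $x$" can be evaluated at its own code. Second, no consistent finitely axiomatised sequential theory proves induction for all its formulas [15, 11] (see also [3]). A theory is sequential if it can code finite sequences of arbitrary objects and access their entries by number. This rules out every extension of Peano Arithmetic **PA** that only adds symbols on the sort of numbers.

We show that the answer is nevertheless positive. The idea is to store the truth value of a formula so far away from the formula and its arguments that no formula of similar complexity can connect the two. A proof can still cover the distance, one constructor at a time. The distant truth values are arranged in game trees that all look alike, so quantifying over them reveals nothing. The main work is to construct a model, since these values belong to formulas which themselves quantify over all such values.

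Several ideas we use have a history. Hiding a computation from first-order formulas by locality is due to Hanf [7]. Peretyat'kin [12] developed it into finitely axiomatised theories that simulate a recursively axiomatised theory without finite models and preserve much of its model theory. We therefore claim no novelty for the mere fact that finitely many auxiliary axioms can leave the original structure undisturbed. To our knowledge, these constructions address neither induction over the auxiliary elements nor truth for the extended language.

On the side of truth, Gupta [6] showed that a classical language with a quotation name for each sentence, and little further syntax, can contain its own truth predicate. Grabmayr [5] discusses deviant numberings for which Tarski's theorem fails. Visser [18] observes that the theory of $(\mathbb N,0,S,<)$ is finitely axiomatisable, proves full induction, and defines its own truth for a special numbering. That theory is complete and decidable. Our construction works over any base theory of the kind described above, covers open formulas, and derives all biconditionals and all induction axioms from one finite set.

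Our contributions are the following:

- We define a finite set of axioms that can be added to any model of the original schemes without making new relations on the original sorts definable (Section 3, Theorem 1);
- We show that these axioms provide a truth predicate for their own language (Section 3, Theorem 2);
- We show that they entail the original schemes, and induction over the new datatypes, for their own language. Hence sequentiality cannot be weakened to pairing in Montague's theorem (Section 4);
- We prove that, over our signature, every computable encoding with such a truth predicate has non-elementary size (Section 5).

## 2 Preliminaries

We work in classical multi-sorted first-order logic and write $\approx$ for object-level equality. We fix a finite signature $\Sigma$, whose sorts we call *base sorts*, and a finite set $\mathscr S$ of schemes.

A *scheme* is a closed formula over $\Sigma$ and one additional predicate letter $X$ on base sorts. For $\Sigma'\supseteq\Sigma$, the set $\mathscr S[\Sigma']$ consists of the universal closures of all results of substituting a $\Sigma'$-formula for $X$ in a scheme of $\mathscr S$. The substituted formula may have parameters of any sort. Our main example is structural induction for a datatype $\tau$ with constructors $c$:

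$$\Big(\bigwedge_c\forall\bar z.\big(\bigwedge_{z_i:\tau}X(z_i)\to X(c(\bar z))\big)\Big)\to\forall x.X(x).\tag{$\mathbf I_\tau$}$$

An *atom* is $\bot$ or a formula $x\approx y$, $R(\bar x)$ or $f(\bar x)\approx y$ whose arguments are variables, not necessarily distinct. A formula is *unnested* if it is built from atoms by $\neg,\vee,\exists$. Every formula can effectively be put in this form.

For tuples in a $\Sigma$-structure, we write $\bar a\equiv_r\bar a'$ if they satisfy the same unnested formulas of quantifier rank at most $r$. We use two standard facts [9, Section 3.3]. On tuples of given sorts, $\equiv_r$ has finitely many classes, each of them definable. If $\bar a\equiv_{r+s}\bar a'$ and $\bar b$ has length at most $s$, then $\bar a\bar b\equiv_r\bar a'\bar b'$ for some $\bar b'$.

By **Q** we denote Robinson arithmetic. For every total computable $f$ there is a formula $F$, obtained effectively from an index of $f$, such that $\mathbf Q\vdash\forall y.(F(\bar n,y)\leftrightarrow y\approx f(\bar n))$ for all numerals $\bar n$ [17]. Computable functions and relations inside our axioms abbreviate such formulas. We write $j^-$ for $\max(j-1,0)$.

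## 3 Self-reflective extension

We evaluate formulas by a game in the style of Hintikka [8], in which a position is true if and only if some move leads to a false position. Plays of this game are terms. Above each play we erect a tape of cells, and the value of the play is written only high up on its tape.

### 3.1 Signature

**Definition 1** (Self-reflective signature)**.** *The signature $\Sigma^\circ$ extends $\Sigma$ by the datatypes*

$$
\begin{aligned}
\mathsf{num}&::=0\mid\mathsf S(\mathsf{num})\\
\mathsf{data}&::=\langle\mathsf{data},\mathsf{data}\rangle\mid\mathsf{in}_\sigma(\sigma)\qquad\text{for every sort }\sigma\text{ of }\Sigma^\circ\\
\mathsf{play}&::=\mathsf{start}(\mathsf{num},\mathsf{num},\mathsf{num},\mathsf{data})\mid\mathsf{move}(\mathsf{play},\mathsf{num},\mathsf{num},\mathsf{data})\\
\mathsf{cell}&::=\mathsf{base}(\mathsf{play})\mid\mathsf{lift}(\mathsf{cell})
\end{aligned}
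$$

*and by the following symbols:*

- *addition and multiplication on $\mathsf{num}$;*
- *$\mathsf{num}$-valued functions $\mathsf{tag},\mathsf{dep},\mathsf{prg}$ on plays and $\mathsf{tag},\mathsf{dep},\mathsf{ht}$ on cells;*
- *a function $\mathsf{env}$ from plays to data;*
- *predicates $\mathsf{Legal}$ on plays, $\mathsf{Child}$ on pairs of cells, and $\mathsf T$ on cells.*

The intended meaning of these symbols is as follows.

**Data.** Environments are lists. We write $[x_1,\dots,x_k\mid z]$ for $\langle\mathsf{in}\,x_1,\langle\dots\langle\mathsf{in}\,x_k,z\rangle\dots\rangle\rangle$.

**Plays.** The play $\mathsf{start}(t,i,p,e)$ is a *root*. It has tag $t$, depth $0$, program $p$ and environment $e$. The play $\mathsf{move}(b,i,p,e)$ is a *child* of its *parent* $b$. It has the tag of $b$, depth one greater, program $p$ and environment $e$. The *serial number* $i$ serves only to provide infinitely many variants of each play.

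**Cells.** We write $b^n$ for $\mathsf{lift}^n(\mathsf{base}(b))$. This cell has height $n$ and the tag and depth of $b$. The cells $b^0,b^1,\dots$ form the *tape* of $b$. The predicate $\mathsf{Child}$ copies the child relation to every height.

### 3.2 Programs

In the spirit of Quine [13], we replace variables by finitely many operations on environments. These are six *deterministic steps*

$$
\begin{array}{llll}
\mathsf{id}:&z\Rightarrow z&\mathsf{skip}:&\langle a,\langle l,\langle x,m\rangle\rangle\rangle\Rightarrow\langle a,\langle l,m\rangle\rangle\\
\mathsf{open}:&z\Rightarrow\langle z,\langle z,z\rangle\rangle\quad&\mathsf{keep}:&\langle a,\langle l,m\rangle\rangle\Rightarrow\langle m,\langle l,l\rangle\rangle\\
\mathsf{close}:&\langle a,z\rangle\Rightarrow a&\mathsf{take}:&\langle a,\langle l,\langle x,m\rangle\rangle\rangle\Rightarrow\langle\langle x,a\rangle,\langle l,l\rangle\rangle
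\end{array}
$$

and, for every sort $\sigma$, the step $\mathsf{push}_\sigma:z\Rightarrow\langle\mathsf{in}_\sigma x,z\rangle$, where $x$ is arbitrary.

Up to renaming there are finitely many $\Sigma^\circ$-atoms $\alpha(\bar x)$. The *test* of $\alpha$ is the formula $\exists\bar x,z.(e\approx[\bar x\mid z]\wedge\alpha)$. A *literal* is a test or a negated test.

**Definition 2** (Programs)**.** *A literal $L$ is a program of level $0$, with meaning $\|L\|(e)=L(e)$. If $P_1,P_2$ are programs and $\pi$ is a step, then $\pi(P_1,P_2)$ is a program. Its level is one more than the larger of their levels, and its meaning is*

$$\|\pi(P_1,P_2)\|(e)=\exists f.\big(e\Rightarrow_\pi f\wedge(\neg\|P_1\|(f)\vee\neg\|P_2\|(f))\big).$$

*The successors of $(\pi(P_1,P_2),e)$ are the pairs $(P_i,f)$ with $e\Rightarrow_\pi f$. The only successor of $(L,e)$ is the complementary literal paired with $e$.*

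Thus $\|P\|(e)$ holds exactly if some successor of $(P,e)$ is false. We identify programs with their numbers in a standard numbering that omits $0$. Since there are finitely many steps, the successor relation is expressed by one formula $\mathsf{Next}(p,e,p',e')$.

We abbreviate $\neg P=\mathsf{id}(P,P)$, $P_1\vee P_2=\mathsf{id}(\neg P_1,\neg P_2)$ and $\langle\pi\rangle P=\pi(\neg P,\neg P)$. A list $[x_1,\dots,x_n\mid z]$ can be *rearranged* into $[x_{i_1},\dots,x_{i_k}\mid z]$ by deterministic steps. First apply $\mathsf{open},\mathsf{skip}^n,\mathsf{keep}$. Then apply $\mathsf{skip}^{i_j-1},\mathsf{take}$ for $j=k,\dots,1$, and finish with $\mathsf{close}$.

An unnested formula $\psi$ with free variables among $\bar x$ is compiled into a program $P_{\psi,\bar x}$ as follows. An atom becomes a rearrangement followed by its test. The connectives become $\neg$ and $\vee$. The formula $\exists y.\chi$, with $y$ fresh, becomes $\langle\mathsf{push}\rangle P_{\chi,y\bar x}$. If $\psi$ contains predicate letters $X$, we choose a program $R_X$ for each of them and use it in place of a test. By induction on $\psi$, injectivity of the constructors entails

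$$\|P_{\psi,\bar x}\|([\bar x\mid z])\leftrightarrow\psi,\qquad\text{where }X(\bar y)\text{ is read as }\|R_X\|([\bar y\mid z]).\tag{1}$$

For the new datatypes we use one unary letter for each new sort, all written $X$. Simultaneous induction, with conclusion of sort $\tau$, is the statement $\forall y{:}\tau.\Psi_\tau(y)$, where

$$\Psi_\tau(y)=X(y)\vee\bigvee_c\exists\bar z,x.\Big(c(\bar z)\approx x\wedge\bigwedge_{z_i\text{ of a new sort}}X(z_i)\wedge\neg X(x)\Big)$$

and $c$ ranges over all new constructors.

**Definition 3** (Axiom programs)**.** *For arbitrary programs $R_X$, the following are axiom programs:*

1. *$P_{\Phi,\varnothing}$, for $\Phi\in\mathscr S$;*
2. *$\neg L_\tau\vee P_{\Psi_\tau,y}$, for a new sort $\tau$, where $L_\tau$ is the test of $y\approx y$ at sort $\tau$.*

### 3.3 Axiomatisation

**Tags.** Fix a computable enumeration $A_0,A_1,\dots$ of the axiom programs. The number $2d$ is an *ordinary tag* with *budget* $d$. The number $2i+1$ is the *axiom tag* of $A_i$, and its budget is the level of $A_i$ plus one. For a play or a cell, $\mathsf{bud}$ is the budget of its tag and $\mathsf{rem}=\max(\mathsf{bud}-\mathsf{dep},0)$. An *axiom root* is a root with an axiom tag.

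For a tag $t$ with budget $d$, the computable relation $\mathsf{Ok}(t,k,p)$ holds if:

- $k\le d$;
- $p$ is a program of level at most $(d-k)^-$;
- if $k=0$ and $t=2i+1$, then $p=A_i$.

**Heights.** Let $\kappa$ be the largest number of variables in a $\Sigma^\circ$-atom. We define increasing computable sequences by

$$
r_0=\kappa+3,\qquad m_q=7^{r_q+1},\qquad s_q=12m_q^2,
$$

$$
H(j)=2^{j+3}m_{j^-},\qquad r_{q+1}=r_q+2s_q+H(q+1).
$$

**Definition 4** (Self-reflective extension)**.** *The finite set $\mathbf{SR}$ contains **Q** on $\mathsf{num}$, injectivity and disjointness of the new constructors, and the recursion equations for $\mathsf{tag},\mathsf{dep},\mathsf{prg},\mathsf{env},\mathsf{ht}$ described in Section 3.1. Its remaining axioms are the universal closures of*

$$
\begin{aligned}
\mathsf{Child}(c,\mathsf{base}\,b)&\leftrightarrow\exists i,p,e.\ c\approx\mathsf{base}(\mathsf{move}(b,i,p,e))\\
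\mathsf{Child}(c,\mathsf{lift}\,c')&\leftrightarrow\exists c''.(c\approx\mathsf{lift}\,c''\wedge\mathsf{Child}(c'',c'))\\
\mathsf{Legal}(\mathsf{start}(t,i,p,e))&\leftrightarrow\mathsf{Ok}(t,0,p)\\
\mathsf{Legal}(\mathsf{move}(b,i,p,e))&\leftrightarrow\mathsf{Ok}(\mathsf{tag}\,b,\mathsf S\,\mathsf{dep}\,b,p)\wedge(\mathsf{Legal}(b)\to\mathsf{Next}(\mathsf{prg}\,b,\mathsf{env}\,b,p,e))
\end{aligned}
$$

*and, with $L$ ranging over the finitely many literals, of*

$$\mathsf{rem}\,b\approx0\to\Big(\mathsf T(b^{H(0)})\leftrightarrow\big(\mathsf{Legal}(b)\to\textstyle\bigvee_L(\mathsf{prg}\,b\approx L\wedge L(\mathsf{env}\,b))\big)\Big)\tag{T1}$$

$$\mathsf{rem}\,c\approx0\wedge\mathsf{ht}\,c\ge H(0)\to(\mathsf T(\mathsf{lift}\,c)\leftrightarrow\mathsf T(c))\tag{T2}$$

$$\mathsf{rem}\,c>0\wedge\mathsf{ht}\,c\approx H(\mathsf{bud}\,c)\to\big(\mathsf T(c)\leftrightarrow\exists c'.(\mathsf{Child}(c',c)\wedge\neg\mathsf T(c'))\big)\tag{T3}$$

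$$\mathsf{tag}\,c\text{ is odd}\wedge\mathsf{dep}\,c\approx0\wedge\mathsf{ht}\,c\approx H(\mathsf{bud}\,c)\to\mathsf T(c).\tag{T4}$$

*The self-reflective extension of a $\Sigma$-theory $\mathscr T$ is $\mathscr T^\circ=\mathscr T\cup\mathbf{SR}$.*

If $b$ is legal and $\mathsf{rem}\,b>0$, then every successor of $(\mathsf{prg}\,b,\mathsf{env}\,b)$ satisfies $\mathsf{Ok}$ at the next depth. The legal children of $b$ are therefore exactly the children that carry such a successor.

### 3.4 Consistency and Conservativeness

**Theorem 1** (Self-reflective model)**.** *Every $\Sigma$-structure $\mathscr M\models\mathscr S[\Sigma]$ expands to a model of $\mathbf{SR}$ whose new sorts consist of the finite constructor terms over $\mathscr M$. In this expansion, every relation on base sorts that is definable with parameters is already definable with parameters in $\mathscr M$.*

Fix $\mathscr M$ and interpret the new sorts by constructor terms. The axioms then determine every symbol except $\mathsf T$. The *subplays* of an element are the plays among its subterms.

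A *valuation* $v$ assigns a truth value to every play. By the value of a cell $b^n$ we mean $v(b)$. We call $b^n$ *$q$-exposed* if

$$n\ge H(\mathsf{bud}\,b),\qquad\text{or}\qquad\mathsf{rem}\,b\le q\ \text{ and }\ n\ge H(\mathsf{rem}\,b).$$

In both cases $n\ge H(\mathsf{rem}\,b)$. The structure $\mathscr M_v$ interprets $\mathsf T$ as the set of true $0$-exposed cells. We have to find a suitable valuation.

#### Local similarity

We navigate by seven partial functions, called *pointers*:

- $\mathsf{fst}$ and $\mathsf{snd}$ on pairs, and $\mathsf{out}(\mathsf{in}_\sigma x)=x$ for $\sigma\ne\mathsf{num}$;
- $\mathsf{env}$ on plays and $\mathsf{lift}$ on cells;
- $\mathsf{down}(b^{n+1})=b^n$ and $\mathsf{down}(b^0)=b$;
- $\mathsf{par}(b)=a$ and $\mathsf{par}(b^n)=a^n$, if $a$ is the parent of $b$.

The *label* of a base element is its sort. The label of a data element, play or cell records its top constructor and the numerical arguments of that constructor. For plays it also records tag, depth and legality, and for cells tag, depth and height. The label determines which pointers are defined.

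For a data element $e$, let $B_q(e)$ be the set of elements $u(e)$, where $u$ is a word of at most $r_q$ pointers. Each of them is a subterm of $e$ or lies on the tape of a subplay of $e$.

**Definition 5** (Similarity)**.** *We write $(v,e)\sim_q(v',e')$ if the same words of length at most $r_q$ are defined at $e$ and $e'$, and $u(e)\mapsto u(e')$ is a well-defined bijection $B_q(e)\to B_q(e')$ that preserves labels, the values of $q$-exposed cells, and the $\equiv_{r_q}$-class of the tuple of base elements.*

These are equivalence relations, and $\sim_{q+1}$ refines $\sim_q$.

We next define a provisional truth value $\Omega^v(P,e)$, by recursion on the level of $P$ and for all $v$ at once. Its quantifier clause asks whether a witness exists in *some* similar and coherent situation.

**Definition 6** (Provisional truth)**.** *A valuation $v$ is $q$-coherent at $f$ if every subplay $b$ of $f$ satisfies:*

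- *(V1) if $b$ is illegal or an axiom root, then $b$ is true;*
- *(V2) if $b$ is false and has a parent, then the parent is true;*
- *(V3) if $b$ is legal and its program has level at most $q$, then $v(b)=\Omega^v(\mathsf{prg}\,b,\mathsf{env}\,b)$.*

*For a literal, $\Omega^v(L,e)$ is the truth value of $L(e)$ in $\mathscr M_v$. Let $P=\pi(P_1,P_2)$ have level $q+1$.*

- *If $\pi$ is deterministic, then $\Omega^v(P,e)$ holds iff $\Omega^v$ is false at some successor of $(P,e)$.*
- *If $\pi=\mathsf{push}_\sigma$, then $\Omega^v(P,e)$ holds iff there are $(v',e')\sim_{q+1}(v,e)$ and $f=\langle\mathsf{in}_\sigma x,e'\rangle$ such that $v'$ is $q$-coherent at $f$ and $\Omega^{v'}(P_i,f)$ is false for some $i$.*

**Lemma 1** (Invariance)**.** *Let $P$ have level at most $q$.*

1. *$\Omega^v(P,e)$ depends only on the $\sim_q$-class of $(v,e)$. In particular, it depends on $v$ only through the subplays of $e$.*
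2. *For fixed $v$ and $e$, the set of tuples $\bar a$ of given base sorts with $\Omega^v(P,[\bar a\mid e])$ is definable with parameters in $\mathscr M$.*

*Proof.* We prove the first claim by induction on $P$. For a literal, the entries $\mathsf{in}\,x_i$ of the list lie within $\kappa$ pointers of $e$. The atom is decided by the information of Definition 5 within two further pointers, with numerical entries read from labels.

The patterns of a deterministic step have depth at most $3$ on the left and $2$ on the right. If $e\Rightarrow_\pi f$, every element of $B_q(f)$ is either a pair created by the step or lies within $r_q+3$ pointers of $e$. Equalities involving the created pairs decompose using at most two further pointers. Since $r_{q+1}\ge r_q+5$, the step applies to both or neither of two $\sim_{q+1}$-related inputs, and its results are $\sim_q$-related. For $\mathsf{push}$ the claim holds by definition.

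For the second claim, let $\bar c$ list the base elements that occur in $e$. If $\bar a\bar c\equiv_{r_q}\bar a'\bar c$, then $(v,[\bar a\mid e])\sim_q(v,[\bar a'\mid e])$. The set is therefore a finite union of definable sets. □

By Lemma 1 we can define a valuation $\nu$ by recursion on subterms:

$$\nu(b)=\begin{cases}\text{true}&\text{if }b\text{ is illegal,}\\ \Omega^\nu(\mathsf{prg}\,b,\mathsf{env}\,b)&\text{if }b\text{ is legal.}\end{cases}$$

Using the non-program $0$, the test $\bot$ and arbitrary serial numbers, we obtain the following supply of plays under $\nu$.

- **(S1)** There are infinitely many illegal plays of each tag and depth. Every play has infinitely many illegal children.
- **(S2)** Every ordinary tag has infinitely many false roots. Every illegal play with $\mathsf{rem}>0$ has a false child. A play with one false child has infinitely many.

We call a play $b$ *sound* if, under $\nu$, it satisfies (V1), (V2) and

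- *(V4) if $b$ is true and $\mathsf{rem}\,b>0$, then $b$ has a false child.*

An element is *good* if all its subplays are sound. Thus $\nu$ is $q$-coherent at every good element, for every $q$.

#### Copying witnesses

The next lemma turns the possible witnesses of Definition 6 into actual ones.

**Lemma 2** (Copying)**.** *Suppose that $(v,e)\sim_{q+1}(\nu,e')$, that $e'$ is good, and that $v$ is $q$-coherent at $f=\langle\mathsf{in}_\sigma x,e\rangle$. Then $(v,f)\sim_q(\nu,\langle\mathsf{in}_\sigma x',e'\rangle)$ for some $x'$.*

*Proof.* A *diagram* consists of a set of elements, a set of *links*, and a set of *marked* cells. A link is a pair $(w,\rho)$, where $\rho$ is a pointer other than $\mathsf{lift}$ and both $w$ and $\rho(w)$ are elements of the diagram. Adding a link includes adding these two elements.

A *copy* of a diagram is an injective map $\theta$ on its elements with the following properties:

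- it preserves labels and the $\equiv_{r_q}$-class of the tuple of base elements;
- $\theta(\rho w)=\rho(\theta w)$ for every link $(w,\rho)$;
- the $\nu$-value of $\theta c$ is the $v$-value of $c$, for every marked cell $c$.

The diagram $D_j(z)$ has the elements $B_j(z)$, and its $j$-exposed cells are marked. For every $w$ reached from $z$ by fewer than $r_j$ pointers, it has all possible links $(w,\rho)$, and also $(\mathsf{lift}\,w,\mathsf{down})$ if $w$ is a cell. It has at most $m_j$ elements and at most $m_j$ links.

If $j\le q$ and $\theta$ is a copy of $D_j(z)$, then $(v,z)\sim_j(\nu,\theta z)$. Together with (V3) and Lemma 1, this gives:

> $(*)$ Let $b$ be a legal subplay of $f$ whose program has level $j\le q$. If $\theta$ is a copy of a diagram containing $(b,\mathsf{env})$ and $D_j(\mathsf{env}\,b)$, then $\nu(\theta b)=v(b)$.

It suffices to find a copy of $D_q(f)$ with $\theta e=e'$. We first enlarge this diagram so that it contains the reasons for its marked values.

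**Step 1: enlarging the diagram.** A cell is *grounded* if a chain of $\mathsf{down}$ links leads from it to its play. To *expand* a legal play $b$ is to add $b$ and $D_j(\mathsf{env}\,b)$, where $j$ is the level of its program. Starting from $D_q(f)$, apply the following rules exhaustively.

- **(R1)** If $(c,\mathsf{down})$ is a link, and so is one of $(c,\mathsf{par})$ and $(\mathsf{down}\,c,\mathsf{par})$, add both of these and $(\mathsf{par}\,c,\mathsf{down})$.
- **(R2)** If a marked cell $b^n$ is grounded and $b$ is legal, expand $b$. Do this at most once for each $b$.
- **(R3)** Suppose a false marked cell $b^n$ has a $\mathsf{par}$ link to a grounded cell $a^n$. Among the subplays of $f$, choose a false child $\hat a$ of $a$ of least size. Expand $\hat a$ and add $(\hat a,\mathsf{par})$. Do this at most once for each $a$.

Here the *size* of a term is its number of constructor occurrences other than $\mathsf{lift}$. In (R3), both $b$ and $\hat a$ are legal by (V1). Every element added is a subterm of $f$ or lies on the tape of a subplay of $f$. Hence there are finitely many expansions. Since (R1) introduces no new heights, the process terminates.

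Finally, for each play $b$ in the diagram, add $(b,\mathsf{env})$. Add also the $\mathsf{fst}$ and $\mathsf{snd}$ links of all pairs reached from $\mathsf{env}\,b$ by at most two applications of $\mathsf{fst}$ and $\mathsf{snd}$. Then add the $\mathsf{out}$ link of every element $\mathsf{in}_\tau a$ with $\tau$ a base sort. These final additions introduce only data and base elements.

**Step 2: bounding the diagram.** An expansion has *order* $j$ if the expanded play has $\mathsf{rem}=j$. Its program then has level at most $j^-$, and we assign the expansion the cost $m_{j^-}$. Let $N$ be $m_q$ plus the total cost. Call a link *primary* if it belongs to $D_q(f)$ or to a diagram $D_j(z)$ added by an expansion. There are at most $N$ primary links.

Rule (R1) copies $\mathsf{down}$ links only from children to parents. So for every link $(a^n,\mathsf{down})$ there is a primary link $(b^n,\mathsf{down})$, where $b$ is $a$ or a descendant of $a$.

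Consider an expansion of order $j$. The marked cell that triggers it has height at least $H(j)$. The grounded tape in the rule therefore carries $H(j)$ $\mathsf{down}$ links at different heights. Charge $2^{-j-3}$ to a corresponding primary link for each of them. These charges add up to the cost of the expansion.

That tape has depth $\mathsf{bud}-j$ in (R2) and depth $\mathsf{bud}-j-1$ in (R3). A play has at most one ancestor at each depth, so each primary link is charged at most twice for each $j$. Therefore

$$N\le m_q+N\sum_{j\ge0}2^{-j-2}=m_q+N/2,$$

and $N\le2m_q<H(q+1)$. It follows that all expansions have order at most $q$, and that all marked cells are $q$-exposed.

Rule (R1) involves no new play, where a play counts as involved if it or a cell of its tape is present. So at most $2N$ plays are involved, and at most $N$ heights occur. This gives at most $2N(N+1)$ plays and cells. The final additions contribute at most $15$ data elements per play before the $\mathsf{out}$ links, so there are at most $62N$ data and base elements. In total the diagram has at most $3N^2\le s_q$ elements.

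**Step 3: defining an injective map.** Let $g:B_{q+1}(e)\to B_{q+1}(e')$ witness the similarity. Call an element *old* if it is reachable from $e$ along links, where $\mathsf{down}$ links between cells may be followed in both directions. Old elements lie within $s_q$ pointers of $e$. Put $\theta=g$ on them. This preserves their labels, links and marked values.

Since $r_{q+1}\ge r_q+s_q$, we can extend $g$ injectively to all base elements of the diagram while preserving $\equiv_{r_q}$. Put $\theta=g$ on these as well.

Treat the remaining elements in order of size, and cells of equal size in order of height. Every link leads to an element that is smaller in this order. The elements of $D_j(\mathsf{env}\,b)$ are smaller than $b$.

Call a remaining element *built* if it has links to all non-numerical arguments of its top constructor, and *free* otherwise. For a built element, apply its constructor to the images of these arguments and keep the numerical arguments.

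For a free element, Step 4 will supply infinitely many candidates. Let $Z$ be the set of subterms of the elements of $B_{q+1}(e')$ and of all images defined so far. Choose a candidate that cannot be formed from $Z$, and from the numbers in the labels of the diagram, by a constructor term of depth at most $s_q$. This excludes only finitely many candidates.

We check that $\theta$ stays injective. Suppose $\theta w=\theta z$, where $w$ is the current element and $\theta z$ was defined before. Then $w$ is built. Unfolding built elements gives $w=t(z_1,\dots,z_k)$, where $t$ is a constructor term of depth between $1$ and $s_q$ and each $z_i$ is old, base or free. Thus $\theta z=t(\theta z_1,\dots,\theta z_k)$.

- If $z$ is built, injectivity on the arguments gives $z=w$.
- If $z$ is old, every $\theta z_i$ is a subterm of $gz$, so no $z_i$ is free. Since $g$ preserves labels and pointers within distance $2s_q$ of $e$, we have $z=t(y_1,\dots,y_k)$ with $gy_i=gz_i$. Hence $z=w$.
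- If $z$ is free, every $\theta z_i$ is a proper subterm of $\theta z$. It was therefore defined before $\theta z$, because later free images avoid subterms of $\theta z$. This contradicts the choice of $\theta z$.

**Step 4: preserving labels, links and values.** We proceed along the same order. A *segment* is a maximal set of cells connected by $\mathsf{down}$ links. Either all cells of a segment are old or none is. By (R1), either none of them has a $\mathsf{par}$ link, or all have and their parents lie in one segment.

*Built elements.* Links to constructor arguments are preserved by construction. A $\mathsf{par}$ link of a built cell is preserved by (R1), since $\mathsf{par}$ commutes with $\mathsf{down}$ and $\mathsf{down}$ is injective.

The only part of a label that needs an argument is the legality of a play with a parent. It depends on its tag, depth and program, on the label of the parent, and on matching the two environments against patterns of depth at most $3$. These matches are preserved by injectivity and the final additions of Step 1.

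A grounded marked cell $b^n$ is sent to $(\theta b)^n$. Its value is preserved by (V1) if $b$ is illegal, and by (R2) and $(*)$ otherwise. Every other marked cell that is not old lies in a segment whose lowest cell is free. We take care of its value when choosing the image of that cell.

*Free data.* Such an element has no links. It is a pair, or of the form $\mathsf{in}_\tau w$ with $\tau$ one of $\mathsf{data},\mathsf{play},\mathsf{cell}$. Any element with the same top constructor is a candidate.

*Free plays.* Here $b=\mathsf{move}(a,i,p,z)$ has an $\mathsf{env}$ link but no $\mathsf{par}$ link. The candidates are plays $\mathsf{move}(a',i,p,\theta z)$, where $a'$ has the tag and depth of $a$. If $b$ is legal or violates $\mathsf{Ok}$, take any illegal $a'$.

Otherwise $a$ is legal. Take $a'$ with the program of $a$, any serial number, an illegal parent unless it is a root, and an environment $\mathsf{in}_{\mathsf{num}}\,n$ that does not occur in $\theta z$. Then $a'$ is legal, and no step leads from its environment to $\theta z$. So the candidate is illegal, as required.

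*Free cells.* Here $c=b^n$ is the lowest cell of its segment. We put $\theta c=(b')^n$ for a play $b'$ with the tag and depth of $b$. If $c$ has a $\mathsf{par}$ link, then $b'$ must be a child of the play $a'$ on whose tape $\theta(\mathsf{par}\,c)$ lies.

If $b$ is true, or the segment has no marked cell, choose $b'$ illegal by (S1). Otherwise we need a false $b'$. In that case, by (V1), $b$ is legal and not an axiom root. If $c$ has no $\mathsf{par}$ link, (S1) and (S2) supply the candidates.

So suppose that $c$ has a $\mathsf{par}$ link. Let $a$ be the parent of $b$, and let $b^k$ be a marked cell of the segment. By (V2), $a$ is true. Moreover $\mathsf{rem}\,a=\mathsf{rem}\,b+1$, and $a^n$ and $a^k$ lie in one segment $G$. By (S2) it suffices to find one false child of $a'$.

1. *$G$ is grounded.* Then $a'=\theta a$, and (R3) has added $\hat a$. This play is no larger than $b$, so its image is already defined. By $(*)$, $\theta\hat a$ is a false child of $a'$.

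2. *$G$ is neither grounded nor old.* Its lowest cell is free. Since $a$ is true, we chose $a'$ illegal, and (S2) applies.

3. *$G$ is old.* Then $a'$ is a subplay of $e'$, and hence sound. By (V4) it suffices to show that $a'$ is true. If $a^k$ is $(q+1)$-exposed, this holds because $g$ preserves its value.

   Otherwise, since $b^k$ is $q$-exposed, we have $\mathsf{rem}\,a\le q+1$ and $k<H(q+1)$. So $\mathsf{env}\,a$ lies within $s_q+H(q+1)+1$ pointers of $e$. By the choice of $r_{q+1}$, we get $ga=a'$ and $(v,\mathsf{env}\,a)\sim_q(\nu,\mathsf{env}\,a')$. If $a$ is illegal, so is $a'$, and $a'$ is true. If $a$ is legal, its program has level at most $q$, and (V3) and Lemma 1 give $\nu(a')=v(a)$.

This completes the copy. Its labels and links show that $\theta f$ has the form $\langle\mathsf{in}_\sigma x',e'\rangle$. □

#### Soundness of all plays

From now on we write $\Omega$ for $\Omega^\nu$. For $P=\mathsf{push}_\sigma(P_1,P_2)$ we have:

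- **(I)** If $f=\langle\mathsf{in}_\sigma x,e\rangle$ is good and some $\Omega(P_i,f)$ is false, then $\Omega(P,e)$ holds.
- **(II)** If $e$ is good and $\Omega(P,e)$ holds, then some $\Omega(P_i,\langle\mathsf{in}_\sigma x,e\rangle)$ is false.

For (I), take $(\nu,e)$ itself in Definition 6. Statement (II) follows from Lemmas 2 and 1.

**Lemma 3** (Soundness)**.** *Every play is sound.*

*Proof.* We use induction on subterms. Given a play $b$, we may thus assume that $e=\mathsf{env}\,b$ is good.

*(V2).* Let $b$ be false, and hence legal. An illegal parent is true. If the parent is legal, then $b$ carries a false successor of its position. The parent is then true by Definition 6 or by (I).

*(V4).* If $b$ is illegal, use (S2). If $b$ is legal and true, Definition 6 or (II) gives a false successor. The corresponding children are legal and false.

*(V1).* Illegal plays are true, so it remains to show $\Omega(A,e)$ for every axiom program $A$. By definition, $\Omega$ obeys the intended clauses for $\neg$, $\vee$ and rearrangements at all environments.

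First let $A=P_{\Phi,\varnothing}$ with $\Phi\in\mathscr S$. All environments $[\bar a\mid e]$ with $\bar a$ in $\mathscr M$ are good, because they have the same subplays as $e$. By (I) and (II), $\Omega$ also obeys the clauses for the quantifiers of $\Phi$. Hence $\Omega(A,e)$ is the truth value of $\Phi$ in $\mathscr M$ when $X$ is interpreted as

$$\{\bar a\mid\Omega(R_X,[\bar a\mid e])\}.$$

This relation is definable in $\mathscr M$ by Lemma 1. Since $\mathscr M\models\mathscr S[\Sigma]$, the value is true.

Now let $A=\neg L_\tau\vee P_{\Psi_\tau,y}$. We may assume $e=[y\mid z]$ with $y$ of sort $\tau$. At each new sort, interpret $X$ as $\{w\mid\Omega(R_X,[w\mid z])\}$. If $X(y)$ holds, we are done. Otherwise choose a minimal subterm $x=c(\bar z)$ of $y$ that has a new sort and does not satisfy $X$. Then $\bar z,x$ satisfy the matrix of the disjunct for $c$. Pushing subterms of $y$ keeps the environment good, so repeated use of (I) makes that disjunct true. □

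*Proof of Theorem 1.* We take $\mathscr M_\nu$. Axioms (T1) and (T2) hold by the definitions of $\nu$ and of exposure. By Lemma 3, (T3) follows from (V2) and (V4), and (T4) follows from (V1).

All elements are now known to be good. By (I), (II) and induction on $P$, the value $\Omega(P,e)$ is the truth value of $\|P\|(e)$ in $\mathscr M_\nu$. By (1), every relation on base sorts definable with parameters has the form $\{\bar a\mid\Omega(P,[\bar a\mid e])\}$, where $e$ lists the parameters. It is definable in $\mathscr M$ by Lemma 1. □

### 3.5 Truth predicate

We now turn to what the axioms prove. Their models need not consist of finite terms, so the induction in the next proof takes place on the meta level.

**Lemma 4** (Evaluation)**.** *Let $t$ be a tag with budget $d$, and let $P$ be a program with $\mathsf{Ok}(t,0,P)$. Then*

$$\mathbf{SR}\vdash\forall e.\big(\mathsf T(\mathsf{start}(t,0,P,e)^{H(d)})\leftrightarrow\|P\|(e)\big).$$

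*Proof.* Work in any model of $\mathbf{SR}$. Consider the plays $b$ obtained from a root with tag $t$ by $k\le d$ applications of $\mathsf{move}$, with arbitrary elements of the model as the other arguments. Write $b^*$ for $b^{H(d)}$. The tags, depths and heights involved are numerals, so **Q** decides the side conditions of (T1)–(T3). We show by induction on $d-k$ that:

- if $b$ is illegal, then $\mathsf T(b^*)$;
- if $b$ is legal and $\mathsf{prg}\,b$ is the numeral of a program $R$, then $\mathsf T(b^*)\leftrightarrow\|R\|(\mathsf{env}\,b)$.

For $k=d$, such an $R$ is a literal. Both claims follow from (T1) and $H(d)-H(0)$ applications of (T2).

Let $k<d$. By the axioms for $\mathsf{Child}$, the children of $b^*$ are exactly the cells $\mathsf{move}(b,i,p,e)^*$. If $b$ is illegal, it has a legal child whose program is the test $\bot$. That child is false by the induction hypothesis, so (T3) gives $\mathsf T(b^*)$.

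If $b$ is legal with program $R$, its illegal children are true. Its legal children carry exactly the successors of $(R,\mathsf{env}\,b)$, and their programs are numerals. By (T3) and the induction hypothesis, $\mathsf T(b^*)$ holds iff some successor is false. This is equivalent to $\|R\|(\mathsf{env}\,b)$. □

**Definition 7** (Gödel encoding)**.** *Let $\phi$ be a $\Sigma^\circ$-formula with free variables $\bar x$. Put it in unnested form, and let $d$ be the level of $P_{\phi,\bar x}$ plus one. We define*

$$\ulcorner\phi\urcorner=\mathsf{lift}^{H(d)}\big(\mathsf{base}(\mathsf{start}(2d,0,P_{\phi,\bar x},[\bar x\mid\mathsf{in}\,0]))\big).$$

This term is computable from $\phi$. Its size is bounded by a tower of exponentials whose height is polynomial in the length of $\phi$.

**Theorem 2** (Type-free truth predicate)**.** *For every $\Sigma^\circ$-formula $\phi(\bar x)$,*

$$\mathbf{SR}\vdash\forall\bar x.\big(\phi\leftrightarrow\mathsf T(\ulcorner\phi\urcorner)\big).$$

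*Proof.* Combine Lemma 4 with (1). □

Tarski's theorem [17] still applies to numerical codes. It shows that no formula defines the passage from the number of a sentence $\phi$ to the value of the term $\ulcorner\phi\urcorner$.

## 4 Induction by Self-Reflection

**Theorem 3** (Full induction)**.** *Let $\Sigma$ be a finite signature, $\mathscr S$ a finite set of schemes, and $\mathscr T$ a $\Sigma$-theory.*

1. *$\mathscr T^\circ$ proves $\mathscr S[\Sigma^\circ]$.*
2. *$\mathscr T^\circ$ proves simultaneous structural induction over the four new datatypes for all $\Sigma^\circ$-formulas. In particular, it proves $\mathbf I_\tau$ for each of them and all such formulas.*
3. *$\mathscr T^\circ$ is a conservative extension of $\mathscr T\cup\mathscr S[\Sigma]$. It is finite if $\mathscr T$ is finite.*

*Proof.* Apply Lemma 4 to an axiom program $A$ and its tag. By (T4) we get $\mathbf{SR}\vdash\forall e.\|A\|(e)$.

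To substitute a formula $\phi(\bar y,\bar p)$ with parameters $\bar p$ for a letter $X(\bar y)$, choose $R_X=P_{\phi,\bar y\bar p}$ and use (1) with $z=[\bar p\mid\mathsf{in}\,0]$. The two kinds of axiom programs then give the first two claims. The scheme $\mathbf I_\tau$ follows from simultaneous induction by taking $X$ to be true at the other new sorts.

By the first claim, $\mathscr T^\circ$ proves $\mathscr T\cup\mathscr S[\Sigma]$. By Theorem 1, every model of the latter expands to a model of the former. This gives the third claim. □

### 4.1 Natural Numbers

Take $\mathscr T=\mathbf Q$ on a base sort $\mathsf{nat}$, and $\mathscr S=\{\mathbf I_{\mathsf{nat}}\}$.

**Corollary 1.** *$\mathbf Q^\circ$ is a finite conservative extension of **PA** with five sorts, all of them inductive datatypes. It proves structural induction over each sort, and the biconditional of Theorem 2, for every formula of its own language.*

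Read the sorts of $\mathbf Q^\circ$ as unary predicates that partition a single universe. Then $(x,y)\mapsto\langle\mathsf{in}\,x,\mathsf{in}\,y\rangle$ is a definable injection from pairs into that universe. Every one-sorted formula reduces to multi-sorted ones by distinguishing the sorts of its variables. Hence sequentiality cannot be replaced by pairing in Montague's theorem.

**Corollary 2.** *There is a consistent, finitely axiomatised one-sorted theory that has a pairing function on its universe, interprets **PA**, and proves induction over the interpreted numbers for all formulas of its language.*

### 4.2 Arbitrary datatypes and schemes

For a finite theory $\mathscr T$ of lists, trees or other datatypes, let $\mathscr S$ consist of their schemes $\mathbf I_\tau$. Then $\mathscr T^\circ$ is finite, and adding structural induction for any $\Sigma^\circ$-formula over any of its datatypes yields no new theorem. This answers the question of the introduction.

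Theorem 3 does not require the schemes to be induction schemes. Take for $\mathscr T$ the finitely many non-schematic axioms of **ZF**, and for $\mathscr S$ separation and replacement. We obtain a finite multi-sorted conservative extension of **ZF** that proves separation and replacement, on the sort of sets, for all formulas of its own language.

## 5 Size of the Encoding

The encoding of [16] follows the syntax tree of a formula, whereas ours is far larger. This is unavoidable over our signature. The proof uses the technique of Ferrante and Rackoff [4] for addressing very long tuples with short formulas. We write $\exp_k$ for the $k$-fold iterate of $n\mapsto2^n$.

**Theorem 4** (Lower bound)**.** *Let $\mathscr U$ be a consistent $\Sigma^\circ$-theory that contains **Q** on $\mathsf{num}$ and injectivity of the constructors of $\mathsf{data}$. Let $\phi\mapsto t_\phi$ be a computable map from sentences to closed terms such that $\mathscr U\vdash\phi\leftrightarrow\mathsf T(t_\phi)$ for every sentence $\phi$. Then there is no $k$ with $|t_\phi|\le\exp_k(|\phi|)$ for all $\phi$.*

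*Proof.* Call a formula $E(s,i,x)$, with $s,x$ of sort $\mathsf{data}$, an *$N$-array* if $\mathscr U$ proves the following. For every numeral $i<N$, each $s$ has at most one $i$-th entry $x$. Any $x_0,\dots,x_{N-1}$ are the entries of some $s$.

Right-nested pairs give an $n$-array of length polynomial in $n$. From an $(N+1)$-array we obtain a $2^N$-array by storing the entries at the leaves of a binary tree. The new formula says that there is a path $s=s_0,\dots,s_N=x$, held in the old array, in which $s_{j+1}$ is the left or right component of $s_j$ according to bit $j$ of $i$. It uses the old formula a bounded number of times. The bound $N$ is named by a formula that computes it from $n$. Thus, for fixed $k$, we can compute an $\exp_{k+1}(n)$-array of length polynomial in $n$.

With this array we write a formula $V_n(c,y)$ of polynomial length. It says that some array holds the values, under $\mathsf{in}$, of the subterms of the closed term with code $c$, and that the last value is $y$. Each entry is required to arise from the entries of its arguments by the appropriate function symbol. This is a finite case distinction. Since **Q** expands quantifiers bounded by numerals,

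$$\mathscr U\vdash\forall y.\big(V_n(\#t,y)\leftrightarrow y\approx t\big)$$

for every closed term $t$ of sort $\mathsf{cell}$ with code $\#t$ and size at most $\exp_{k+1}(n)$.

By the recursion theorem there is a total computable function $G$ with $G(n)=\#t_{\lambda_n}$, where

$$\lambda_n=\neg\exists c,y.\big(G(n)\approx c\wedge V_n(c,y)\wedge\mathsf T(y)\big).$$

The length of $\lambda_n$ is polynomial in $n$. If the bound in the theorem held, then $|t_{\lambda_n}|\le\exp_{k+1}(n)$ for large $n$. For such $n$, the theory $\mathscr U$ would prove both $\lambda_n\leftrightarrow\neg\mathsf T(t_{\lambda_n})$ and $\lambda_n\leftrightarrow\mathsf T(t_{\lambda_n})$, contradicting consistency. □

## 6 Conclusion

Finite axiomatisations of induction by reflection usually separate the language that is reflected from the language that reflects it. We showed that, once new sorts are allowed, this separation is unnecessary. Finitely many axioms over four datatypes give truth and induction for the whole extended language. Every model of the original inductive theory expands to a model of these axioms, with no new definable relations on its own sorts.

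The construction is not meant as a practical encoding, and Theorem 4 shows that its truth predicate cannot be given computable codes of elementary size. That theorem says nothing about induction alone. We leave open whether some finite conservative extension of **PA** proves each of its own induction axioms by a proof of polynomial length.
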